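# Convergence to the nearest weak Pareto point in nonsmooth convex stochastic multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic subgradient algorithm is proposed for minimizing the expectations of several convex random functions on a separable Hilbert space. It is only assumed that a weak Pareto point exists and that the subgradients have moments of some known order $p>1$, bounded on bounded sets. For almost every initial point, the outputs converge in norm, almost surely and in mean square, to the nearest weak Pareto point. Thus, with a different algorithm, the growth assumption and the uniform subgradient bound of Poirion, Mercier and Désidéri are both removed. A variant has a Pareto optimal limit whenever a proper Pareto point exists. Examples show that no sampling method can drop the word "weak" in general or allow $p=1$, and that a cost exponential in the number of objectives cannot be avoided.

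**Keywords** Multiobjective optimization · Stochastic subgradient · Nonsmooth · Almost sure convergence · Lower bounds

## 1 Introduction

For one convex Lipschitz objective, the stochastic subgradient method converges to a minimizer as soon as a minimizer exists. With several objectives, the available convergence theorems ask for more. Poirion, Mercier and Désidéri [22] introduced the stochastic multi subgradient descent algorithm (SMSGDA), which follows the minimum norm vector [7] of the sampled objectives. Their Theorem 3 asserts mean square and almost sure convergence to a Pareto point. It requires uniformly bounded subgradients. It also requires that projection onto the Pareto set improve every sampled objective by a quadratic amount.

Later work showed that the sampled minimum norm vector is biased. The bias can be reduced by growing batches [4,14], by averaging the weights [24] or by tracking the gradients [10]. These results concern smooth objectives. Alternating methods [15,23], some of which allow nonsmooth objectives, minimize a weighted sum fixed in advance, which must have a minimizer. Even the deterministic theorems on convergence of the iterates assume a bounded level set, or a point dominating the whole trajectory [1,3,11]. For sample average approximation, Hausdorff convergence of the weak Pareto sets is known under strict convexity [2]. On a compact parameter set, strict convexity can be avoided in set estimation by allowing a vanishing slack [5], but this does not say how to compute a projection onto the estimated set, which is nonconvex here.

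Our aim is a theorem in which the only assumption on the solution set is that it is nonempty. We know of no earlier subgradient method with such a guarantee. The difficulty is that a single unknown weighted sum may have a minimizer, and that no solution need dominate the initial point. We therefore compare whole runs, rather than sampled directions, and keep the run with the smallest displacement.

Several ingredients are classical: Tikhonov regularization, saddle point stochastic approximation [17], truncation of subgradients [16], quadratic smoothing of a maximum [19], and the square root mesh used by Dudley to approximate convex sets [8]. The two statistical counterexamples use rare contamination, as in Dembo and Peres [6]. The contributions are the selection rule, the convergence theorem and the multiobjective constructions showing its limits.

Section 2 recalls the tools. Section 3 gives the algorithm and proves its convergence. Section 4 contains the counterexamples.

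## 2 Preliminaries

Let $H$ be a separable real Hilbert space, for instance $\mathbb R^n$. Closed balls are written $B(a,r)$, the space $\mathbb R^m$ is Euclidean, and $\Delta$ is its unit simplex. Let $F=(F_1,\dots,F_m)$ consist of continuous convex functions on $H$, and put $F_\lambda=\langle\lambda,F\rangle$.

**Definition 1** A point $x$ is a *Pareto point* if no $y$ satisfies $F(y)\le F(x)$ componentwise with $F(y)\ne F(x)$. It is a *weak Pareto point* if no $y$ satisfies $F_i(y)<F_i(x)$ for all $i$. These points form the sets $\mathcal P\subset\mathcal P_w$. A *proper Pareto point* is a minimizer of some $F_\lambda$ with all $\lambda_i>0$.

Proper Pareto points belong to $\mathcal P$, and for convex problems this definition agrees with that of Geoffrion [12]. Accuracy will be measured by the gap
$$G(x)=\sup_{\|y-x\|\le1}\ \min_i\,\big(F_i(x)-F_i(y)\big)\ \ge 0 .$$
By convexity, $G$ vanishes exactly on $\mathcal P_w$.

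**Theorem 1** [9] *If $h_1,\dots,h_m$ are convex on a convex set and are never all negative at the same point, then some convex combination of them is nonnegative on that set.*

The phrase "almost every $a\in H$" means outside a set that is null for every nondegenerate Gaussian measure. In $\mathbb R^n$ this is the Lebesgue notion.

**Theorem 2** [21] *A real Lipschitz function on $H$ is Gâteaux differentiable at almost every point.*

Fix $\kappa\in\{0,1\}$. For integers $r\ge1$ define
$$\Delta_r=\Big\{\lambda\in\Delta:\ \min_i\lambda_i\ge\frac{\kappa}{mr}\Big\},\qquad S_r=\bigcup_{\lambda\in\Delta_r}\operatorname{argmin}F_\lambda,\qquad d_r(a)=\operatorname{dist}(a,S_r),$$
with $d_r=+\infty$ if $S_r$ is empty.

**Lemma 1** *A point $x$ belongs to $S_r$ if and only if*
$$\min_{\lambda\in\Delta_r}\langle\lambda,F(x)-F(y)\rangle\le0\qquad\text{for all }y\in H.$$
*If $\kappa=0$, every $S_r$ equals $\mathcal P_w$. If $\kappa=1$, the sets $S_r$ increase to the set of proper Pareto points.*

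*Proof* The condition is clearly necessary. The set $\Delta_r$ is the convex hull of $m$ points $\lambda^1,\dots,\lambda^m$, so sufficiency follows from Theorem 1 with $h_i=F_{\lambda^i}-F_{\lambda^i}(x)$. The last two assertions follow from Definition 1. □

**Lemma 2** *If $S\subset H$ is nonempty, almost every $a$ has at most one nearest point in $S$.*

*Proof* Let $d=\operatorname{dist}(\cdot,S)$ be Gâteaux differentiable at $a$, and let $y$ be a nearest point. If $d(a)=0$, then $y=a$. Otherwise $d$ has slope $-1$ in the unit direction $(y-a)/d(a)$. Since $\|\nabla d(a)\|\le1$, this forces $y=a-d(a)\nabla d(a)$. Theorem 2 concludes the proof. □

## 3 The least displacement algorithm

### 3.1 Probabilistic prerequisites

Let $W$ be a random vector with unknown law $\mu$, of which independent copies can be drawn. We are given jointly measurable functions $f_i(x,w)$, convex in $x$, and jointly measurable subgradients $g_i(x,w)\in\partial_xf_i(x,w)$. We write $f=(f_1,\dots,f_m)$. Within a run, $\mathbb E_s$ denotes expectation conditional on the samples preceding step $s$.

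### 3.2 Problem statement

The problem is
$$\min_{x\in H}\ \{F_1(x),\dots,F_m(x)\},\qquad F_i(x)=\mathbb E[f_i(x,W)].\tag{1}$$
In [22], $H=\mathbb R^n$ and the assumptions are as follows:

- H1 The set $\mathcal P$ is nonempty.
- H2–H3 The $f_i$ are integrable in $w$ and convex in $x$.
- H4 Their subgradients are bounded uniformly in $(x,w)$.
- H5 For some $c_i>0$ and all $i,x,w$, one has $f_i(x,w)-f_i(x^\perp,w)\ge\frac{c_i}2\|x-x^\perp\|^2$, where $x^\perp$ is a Pareto point nearest to $x$.
- H6 The steps satisfy $\sum t_k=\infty$ and $\sum t_k^2<\infty$.

Two examples on $\mathbb R$ explain why we change the algorithm.

First take $f_{1,2}(x,W)=|x|\pm2Wx$, with $W$ a uniform random sign. Then H1–H4 hold and $\mathcal P=\{0\}$. The sampled minimum norm vector is always zero, so SMSGDA never moves. This is the bias discussed in [10,14,24].

Next take $f_1=Wx$ and $f_2=-x$, with $W$ uniform on $\{3,-1\}$. Then $\mathcal P=\mathbb R$ and H1–H5 hold. SMSGDA moves right by $t_k$ when the sample is $-1$ and stays still otherwise, so it tends to $+\infty$ almost surely. The argument of [22] controls the distance to $\mathcal P$, but it does not give convergence to a point.

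### 3.3 The algorithm

Choose an initial point $a\in H$, an exponent $p\in(1,2]$ and $\kappa\in\{0,1\}$. Stage $j=1,2,\dots$ consists of four steps.

1. Set
$$N=2^j,\qquad t=N^{-1/p},\qquad \tau=Nt,\qquad \rho=\rho_j=j^2/\tau .$$
Draw $N$ new samples $W_1,\dots,W_N$, shared by all runs of the stage. Let $\mathcal Z_j$ be the set of $z\in\mathbb R^m$ with $z_m=0$ and all other coordinates in $\tau^{-1/2}\mathbb Z\cap[-\sqrt j,\sqrt j]$.

2. Perform one run for each $r\in\{1,\dots,j\}$ and $z\in\mathcal Z_j$. Start from $Y_0=a$ and $\lambda_0=(1/m,\dots,1/m)$. For $s=1,\dots,N$, compute
$$V_s=\Big(\sum_i\lambda_{s-1,i}\,g_i(Y_{s-1},W_s),\ \ f(a,W_s)-f(Y_{s-1},W_s)\Big),$$
$$v_s=\frac{tV_s}{\max(1,t\|V_s\|)},\qquad D_s=\big(\rho(Y_{s-1}-a),\ z+\lambda_{s-1}\big),$$
$$(Y_s,\lambda_s)=\Pi\big[(Y_{s-1},\lambda_{s-1})-v_s-tD_s\big],\tag{2}$$
where $\Pi$ is the projection onto $B(a,r+2)\times\Delta_r$. The result of the run is $\bar Y=N^{-1}\sum_{s=0}^{N-1}Y_s$.

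3. For each $r$, let $Z_r$ be the result nearest to $a$ among the runs with index $r$. Ties are broken in a fixed order.

4. Say that $r$ *passes* if $\|Z_r-a\|^2\le r^2+j^{-1/2}$. Select the smallest index that passes and output $X_j(a)=Z_r$. If none passes, output $X_j(a)=a$.

The output $X_j(a)$ is available after $k=2^{j+1}-2$ samples. No Lipschitz constant, moment bound or distance to the solutions has to be known.

**Remark 1** A run is a stochastic descent in $x$ and ascent in $\lambda$ for
$$L(x,\lambda)=\langle\lambda,F(x)-F(a)-z\rangle-\tfrac12\|\lambda\|^2+\tfrac\rho2\|x-a\|^2 .$$
The corresponding primal function is $\Phi=\varphi_z+\frac\rho2\|\cdot-a\|^2$, where
$$\varphi_z(x)=\max_{\lambda\in\Delta_r}\Big\{\langle\lambda,F(x)-F(a)-z\rangle-\tfrac12\|\lambda\|^2\Big\}.$$
The function $\varphi_z$ is convex. Using at $x$ the weight that is optimal at $y$ gives
$$\varphi_z(x)-\varphi_z(y)\ge\min_{\lambda\in\Delta_r}\langle\lambda,F(x)-F(y)\rangle.\tag{3}$$

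### 3.4 Convergences

We make three assumptions.

- A1 Problem (1) has a weak Pareto point.
- A2 Each $f_i(\cdot,w)$ is convex and each $f_i(x,W)$ is integrable.
- A3 For the chosen $p\in(1,2]$, the functions $x\mapsto\mathbb E\|g_i(x,W)\|^p$ are bounded on bounded sets.

They follow from H1–H4, with $p=2$. They imply that $\mathbb E\,g_i(x,W)\in\partial F_i(x)$, so each $F_i$ is convex and Lipschitz on bounded sets.

**Theorem 3** *Assume A1–A3. In items 1–3, let $\kappa=0$.*

1. *For every $a$, the set of points of $\mathcal P_w$ nearest to $a$ is nonempty, and the distance from $X_j(a)$ to this set tends to zero almost surely and in mean square. For almost every $a$ this set is a single point $X^\star$, and then*
$$\lim_{j\to\infty}\mathbb E\|X_j(a)-X^\star\|^2=0,\qquad \mathbb P\Big(\lim_{j\to\infty}\|X_j(a)-X^\star\|=0\Big)=1 .$$

2. *Let $R\ge\operatorname{dist}(a,\mathcal P_w)$. For $j\ge j_0$, with probability at least $1-C2^{-j}$,*
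$$G(X_j(a))\le C\rho_j,\qquad\|X_j(a)-a\|^2\le\operatorname{dist}(a,\mathcal P_w)^2+C/j .$$
*The constants $C,j_0$ depend only on $m,p,R$ and the bound in A3 on $B(a,R+3)$. In particular, the gap after $k$ samples is almost surely $O\big((\log k)^2k^{-(1-1/p)}\big)$.*

3. *Let $K$ be compact, and let $A_j\subset K$ be deterministic sets of at most $2^j$ points with $\sup_{y\in K}\operatorname{dist}(y,A_j)\to0$. Almost surely,*
$$\max_{a\in A_j}\operatorname{dist}(X_j(a),\mathcal P_w)\to0,\qquad\sup_{y\in\mathcal P_w\cap K}\operatorname{dist}(y,X_j(A_j))\to0,$$
*where an empty supremum is zero.*

4. *If a proper Pareto point exists and $\kappa=1$, then for almost every $a$ the sequence $X_j(a)$ converges in norm, almost surely and in mean square, to a proper Pareto point.*

The proof rests on three propositions, which hold for both values of $\kappa$ as soon as some $S_r$ is nonempty. Fix a bounded set $K$ and deterministic subsets $A_j\subset K$ of at most $2^j$ points. Since the sets $S_r$ are nested, there is an integer $r_0$ with $d_{r_0}\le r_0$ on $K$. Below, $C$ and $j_0$ denote deterministic constants, which may change from line to line. They depend only on $m,p,r_0$ and the bound in A3 on $\bigcup_{a\in K}B(a,r_0+2)$.

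**Proposition 1** *There are events $E_j$ with $\mathbb P(E_j)\ge1-C2^{-j}$ on which every run of stage $j$ with $a\in A_j$ and $r\le r_0$ satisfies*
$$\Phi(\bar Y)\le\min_{B(a,r+2)}\Phi+Cj/\tau.\tag{4}$$

*Proof* Fix a run. Convexity gives
$$|f_i(x,w)-f_i(a,w)|\le\big(\|g_i(x,w)\|+\|g_i(a,w)\|\big)\|x-a\|,$$
so $\mathbb E_s\|V_s\|^p\le C$. Both $\|v_s\|^2$ and $\|v_s-tV_s\|$ are at most $(t\|V_s\|)^p$, and $t^p=1/N$. Hence
$$\|v_s\|\le1,\qquad\mathbb E_s\|v_s\|^2\le C/N,\qquad\|\mathbb E_sv_s-t\,\mathbb E_sV_s\|\le C/N.\tag{5}$$
The sequence $(\rho_j)$ is bounded, so $\|D_s\|^2\le Cj$. Also $Nt^2\le1$.

Let $x^*$ minimize $\Phi$ on $B(a,r+2)$. Put $u_s=(Y_s,\lambda_s)$ and, for $\nu\in\Delta$, put $u^\nu=(x^*,\nu)$. The function $L$ is convex in $x$ and concave in $\lambda$, so
$$\langle\mathbb E_sV_s+D_s,\,u_{s-1}-u^\nu\rangle\ge L(Y_{s-1},\nu)-L(x^*,\lambda_{s-1})\ge L(Y_{s-1},\nu)-\Phi(x^*).$$
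For $\nu\in\Delta_r$, nonexpansiveness of the projection in (2) and the last bound in (5) give
$$\|u_s-u^\nu\|^2\le\|u_{s-1}-u^\nu\|^2-2t\big(L(Y_{s-1},\nu)-\Phi(x^*)\big)+\frac{Cj}N+\zeta_s(\nu),$$
where
$$\zeta_s(\nu)=2\|v_s\|^2-2\langle v_s-\mathbb E_sv_s,\,u_{s-1}-u^\nu\rangle .$$
Sum over $s$, use convexity of $L(\cdot,\nu)$, and maximize over $\nu\in\Delta_r$. Since $\zeta_s$ is affine in $\nu$, we obtain
$$2\tau\big(\Phi(\bar Y)-\Phi(x^*)\big)\le Cj+\max_{1\le i\le m}\sum_{s=1}^N\zeta_s(e_i),\tag{6}$$
where the $e_i$ are the vertices of $\Delta$.

By (5), $|\zeta_s(e_i)|\le C$, and both $\mathbb E_s\zeta_s(e_i)$ and $\mathbb E_s\zeta_s(e_i)^2$ are at most $C/N$. The inequality $e^\zeta\le1+\zeta+e^{|\zeta|}\zeta^2$ gives $\mathbb E_se^{\zeta_s(e_i)}\le1+C/N$. Successive conditioning and Markov's inequality yield
$$\mathbb P\Big(\sum_s\zeta_s(e_i)>(3m+1)j\Big)\le Ce^{-(3m+1)j}.$$
There are at most $2^jj(2\sqrt{j\tau}+1)^{m-1}\le8^{mj}$ runs to consider. A union bound over these runs and over $i$, together with (6), proves the claim. □

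**Proposition 2** *For $j\ge j_0$, on $E_j$, the following holds for every $a\in A_j$ and $r\le r_0$. First,*
$$\|Z_r-a\|^2\le d_r(a)^2+C/j.\tag{7}$$
*Second, $r_0$ passes. Third, if $r$ passes, then*
$$\min_{\lambda\in\Delta_r}\langle\lambda,F(Z_r)-F(y)\rangle\le C\rho_j\max(1,\|y-Z_r\|)\qquad\text{for all }y\in H.\tag{8}$$

*Proof* Take $j_0\ge r_0$. To prove (7), it suffices to show that $\|Z_r-a\|^2\le\|y-a\|^2+C/j$ for every $y\in S_r$. This is immediate if $y\notin B(a,r+2)$, so let $y$ lie in that ball and minimize $F_{\lambda^*}$, with $\lambda^*\in\Delta_r$. Put
$$z^*=F(y)-F(a)-\lambda^*-\beta(1,\dots,1),$$
with $\beta$ chosen so that $z^*_m=0$. Then $\|z^*\|\le C$. For $j\ge j_0$ there is therefore a grid point $z=z^*+h\in\mathcal Z_j$ with $\|h\|^2\le m/\tau$. For every $\lambda\in\Delta_r$,
$$\langle\lambda,F(y)-F(a)-z\rangle-\tfrac12\|\lambda\|^2=\beta+\tfrac12\|\lambda^*-h\|^2-\tfrac12\|\lambda-\lambda^*+h\|^2 .$$
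The value of this expression at $\lambda^*$ is thus at least $\varphi_z(y)-\frac12\|h\|^2$. Since $F_{\lambda^*}(x)\ge F_{\lambda^*}(y)$, it follows that
$$\varphi_z(x)\ge\varphi_z(y)-\frac m{2\tau}\qquad\text{for all }x\in H.$$
Let $\bar Y$ be the result of the run $(r,z)$. Comparing it with $y$ in (4) gives
$$\frac\rho2\|\bar Y-a\|^2\le\frac\rho2\|y-a\|^2+\frac m{2\tau}+\frac{Cj}\tau .$$
Now $\rho=j^2/\tau$ and $\|Z_r-a\|\le\|\bar Y-a\|$, which proves (7).

Since $d_{r_0}(a)\le r_0$, and $C/j\le j^{-1/2}$ for large $j$, the index $r_0$ passes.

Finally, suppose that $r$ passes, and let $z$ now be the grid point that produced $Z_r$. Then $B(Z_r,1)\subset B(a,r+2)$. For $y\in B(Z_r,1)$, inequality (4) gives
$$\varphi_z(Z_r)-\varphi_z(y)\le\tfrac\rho2(r+2)^2+Cj/\tau\le C\rho .$$
For a more distant $y$, apply this at the point of the segment $[Z_r,y]$ at distance $1$ from $Z_r$. Convexity gives $\varphi_z(Z_r)-\varphi_z(y)\le C\rho\|y-Z_r\|$. Inequality (3) now yields (8). □

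By the Borel–Cantelli lemma, almost surely $E_j$ holds for all large $j$. Call this event $\Omega_0$. On $\Omega_0$, an index at most $r_0$ is eventually selected for every $a\in A_j$.

**Proposition 3** *Fix an outcome in $\Omega_0$. Suppose that, along a subsequence, $a_j\in A_j$ converges to $a$ and the index selected for $a_j$ is a constant $r$. Then $d_r(a)\le r$, and a further subsequence of $X_j(a_j)$ converges in norm to a point of $S_r$ nearest to $a$.*

*Proof* The points $x_j=X_j(a_j)$ are bounded. Pass to a subsequence converging weakly to some $\bar x$.

Fix $y\in H$. The weights attaining the minimum in (8) have a cluster point $\lambda\in\Delta_r$. Since $F(x_j)$ is bounded and $\rho_j\to0$, we get $\liminf F_\lambda(x_j)\le F_\lambda(y)$. Weak lower semicontinuity gives $F_\lambda(\bar x)\le F_\lambda(y)$. As $y$ was arbitrary, Lemma 1 shows that $\bar x\in S_r$.

By (7) and the test in step 4,
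$$d_r(a)\le\|\bar x-a\|\le\liminf\|x_j-a_j\|\le\limsup\|x_j-a_j\|\le\min(d_r(a),r).$$
Thus $d_r(a)\le r$, the point $\bar x$ is nearest to $a$, and $\|x_j-a_j\|\to\|\bar x-a\|$. In a Hilbert space, weak convergence together with convergence of the norms implies convergence in norm. □

*Proof of the almost sure convergence in items 1 and 4* Take $K=A_j=\{a\}$, and let $r_0$ be the smallest positive integer with $d_{r_0}(a)\le r_0$. By Proposition 3, no smaller index is selected infinitely often on $\Omega_0$. The selected index is therefore eventually $r_0$.

Let $M$ be the set of points of $S_{r_0}$ nearest to $a$. By Proposition 3, every subsequence of $X_j(a)$ has a further subsequence converging to a point of $M$. Hence $M$ is nonempty and
$$\ell_j:=\operatorname{dist}(X_j(a),M)\to0\quad\text{almost surely}.$$
Lemma 2, applied to the countably many nonempty sets $S_r$, shows that $M$ is a single point for almost every $a$. By Lemma 1, $S_{r_0}=\mathcal P_w$ if $\kappa=0$, and $S_{r_0}$ consists of proper Pareto points if $\kappa=1$. □

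*Proof of the mean square convergence in items 1 and 4* For $j\ge j_0$ we have $\ell_j\le2r_0+2$ on $E_j$, and $\ell_j\le j+2+r_0$ always. Therefore
$$\mathbb E\ell_j^2\le\mathbb E\big[\min(\ell_j,2r_0+2)^2\big]+C(j+2+r_0)^2\,2^{-j}.\tag{9}$$
The right side tends to zero by dominated convergence. □

*Proof of items 2 and 3* For item 2, take $K=A_j=\{a\}$ and $r_0=\max(1,\lceil R\rceil)$, and apply (7) and (8) to the selected index. The almost sure rate holds on $\Omega_0$.

For item 3, work on $\Omega_0$. If the first limit failed, compactness of $K$ would give a subsequence as in Proposition 3 whose outputs stay away from $\mathcal P_w$, a contradiction. For the second limit, let $y\in\mathcal P_w\cap K$ and let $a\in A_j$ be nearest to $y$. By (7),
$$\|X_j(a)-y\|\le2\|a-y\|+\sqrt{C/j},$$
which tends to zero uniformly in $y$. □

**Corollary 1** *Let $H=\mathbb R^n$ and assume H1–H4. Take $p=2$ and $\kappa=0$, and draw $a$ uniformly from any ball of positive radius, independently of the samples. Then $X_j(a)$ converges almost surely and in mean square to a weak Pareto point. If H5 also holds, the limit is a Pareto point.*

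*Proof* Apply item 1 conditionally on $a$. The bound (9) is uniform over the ball, so it can be integrated in $a$ by dominated convergence. Under H5, every $x\notin\mathcal P$ is strictly improved in all objectives by $x^\perp$, so $\mathcal P_w=\mathcal P$. □

**Remark 2** Item 4 covers the usual assumption that some level set $\{F\le F(x)\}$ in $\mathbb R^n$ is bounded. Indeed, $\max_iF_i$ then grows at least linearly, and each $F_i$ has an affine minorant. With $\kappa=1$, the function $\max_{\lambda\in\Delta_r}F_\lambda$ is therefore coercive for large $r$. Its minimizers belong to $S_r$ by Lemma 1.

**Remark 3** The exponent $1-1/p$ in item 2 is the classical minimax exponent for one objective [18]. For $p=2$ and fixed $m$, a gap $\varepsilon$ is reached with order $\varepsilon^{-2}$ samples and $\varepsilon^{-(m-1)/2}\cdot\varepsilon^{-2}$ evaluations of values and subgradients, up to logarithmic factors. The dimension of $H$ does not enter these counts. Optimization over a Pareto set is a nonconvex problem even for linear objectives [13,20], and we show below that the factor $\varepsilon^{-(m-1)/2}$ is necessary.

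## 4 Illustration

Three examples mark the limits of Theorem 3. A *sampling method* is any sequence $X_k$ of measurable functions of the first $k$ samples and of an independent random seed. It may know the functions $f_i$ and use unlimited computation, but it does not know $\mu$.

**Theorem 4**

1. *There are two functions $f_1,f_2$ on $\mathbb R^7\times[\frac12,1]^2$ satisfying H1–H4 for every law $\mu$, such that no sampling method achieves $\operatorname{dist}(X_k,\mathcal P)\to0$ in probability for every $\mu$.*
2. *If $p=1$ is allowed in A3, no sampling method converges in probability to a possibly random weak Pareto point on all problems satisfying A1–A3, even for $H=\mathbb R$.*
3. *Fix $m\ge2$. For every small $\varepsilon>0$ there is a family of deterministic convex problems on $\mathbb R^m$, each with a proper Pareto point in $B(0,1)$, whose subgradient bounds on bounded sets do not depend on $\varepsilon$. A method that returns $x\in B(0,2)$ with $G(x)\le\varepsilon$, with probability at least $1/2$ on each problem, needs at least $c_m\varepsilon^{-(m-1)/2}$ evaluations of values and subgradients in the worst case, where $c_m>0$.*

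Items 1 and 2 use a common construction. Given points $w_j$ and increasing positive integers $k_j$, which may be chosen recursively, set
$$\mu_1=\delta_{w_1},\qquad\mu_{j+1}=(1-\alpha_j)\mu_j+\alpha_j\delta_{w_{j+1}},\qquad\alpha_j=2^{-j}/k_j.\tag{10}$$
These laws converge in total variation to a law $\mu$ that has an atom at each $w_j$. The distance between $\mu_j$ and $\mu$ is at most $2^{1-j}/k_j$. Hence, for any event $E$ determined by $X_{k_j}$,
$$|\mathbb P_\mu(E)-\mathbb P_{\mu_j}(E)|\le2^{1-j}.\tag{11}$$
From here on, the letters $s,t,a,b_i,c_i$ denote coordinates.

*Proof of item 1* Let $K$ be the set of $(s,a,b_1,b_2,c_1,c_2,t)\in[0,1]^6\times[1,\infty)$, and write $w=(\xi,\eta)$. On $K$ define
$$Q(s,t)=s^2+\frac{s^2(1-s)^2}t,$$
$$f_1=Q+(\xi-b_1)_++(\eta-b_2)_++c_1+c_2+\frac{a^2}t,$$
$$f_2=Q-2s+1+\big((1-a)\xi-c_1\big)_++(a\eta-c_2)_++\max\Big(b_1,\ b_2+\frac{b_2^2}t\Big).$$
With $h=s(1-s)\le\frac14$, we have $Q_{ss}\ge1$ and $\det\nabla^2Q=4h^2(t-2h)/t^4\ge0$. Thus $f_1$ and $f_2$ are convex on $K$. They are $q$-Lipschitz there for an absolute constant $q$.

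Extend them to $\mathbb R^7$ by the formula $\inf_{y\in K}\{f_i(y,w)+(q+1)\|x-y\|\}$. The extensions are convex and $(q+1)$-Lipschitz. If $x'$ is the projection of $x$ onto $K$, then $\|y-x'\|\le\|y-x\|$ for $y\in K$, so
$$f_i(x,w)\ge f_i(x',w)+\|x-x'\|.$$
The Pareto set is therefore that of the problem on $K$.

A Pareto point minimizes some $F_\lambda$. Suppose both weights are positive. The derivative of $F_\lambda$ in $s$ is $-2\lambda_2$ at $s=0$ and $2\lambda_1$ at $s=1$, so a minimizer has $0<s<1$. Increasing $t$ then strictly decreases $F_\lambda$, a contradiction. The Pareto points are thus exactly the minimizers of $F_2$ on $\operatorname{argmin}F_1$, together with the minimizers of $F_1$ on $\operatorname{argmin}F_2$.

Let $\xi^*,\eta^*\in[\frac12,1]$ be the essential suprema of $\xi$ and $\eta$. Both objectives have minimum zero.

- The set $\operatorname{argmin}F_1$ is given by $s=a=c_1=c_2=0$, $b_1\ge\xi^*$ and $b_2\ge\eta^*$. On it, $F_2$ equals a constant plus $\max(b_1,b_2+b_2^2/t)$. The infimum of this last term is $\max(\xi^*,\eta^*)$. It is attained if and only if $\xi^*>\eta^*$.
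- The set $\operatorname{argmin}F_2$ is given by $s=1$, $b_1=b_2=0$, $c_1\ge(1-a)\xi^*$ and $c_2\ge a\eta^*$. On it, $F_1$ equals a constant plus $c_1+c_2+a^2/t$. The infimum of this last term is $\min(\xi^*,\eta^*)$. Attainment requires $a=0$, and occurs if and only if $\xi^*\le\eta^*$.

Hence $\mathcal P$ is nonempty for every law. It lies in $\{s=0\}$ when $\xi^*>\eta^*$, and in $\{s=1\}$ otherwise.

Suppose that a method succeeds for every law. In (10), take $w_j=(1-2^{-j-1},\,1-2^{-j})$. Under $\mu_j$ we have $\xi^*>\eta^*$. We can therefore choose $k_j$ so that the coordinate $s$ of $X_{k_j}$ is below $1/2$ with $\mu_j$-probability at least $1-2^{-j}$. Under the limit law $\mu$ we have $\xi^*=\eta^*=1$, so $\mathcal P\subset\{s=1\}$. By (11),
$$\mathbb P_\mu\big(\operatorname{dist}(X_{k_j},\mathcal P)>\tfrac12\big)\ge1-3\cdot2^{-j},$$
a contradiction. □

*Proof of item 2* Let all objectives equal $wx+(|x|-1)_+$. Assumptions A1–A3 hold with $p=1$ whenever $W$ is integrable and $|\mathbb EW|<1$. Suppose that a method succeeds for all these laws.

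Put $\theta_j=(-1/2)^j$. We arrange that $\mu_j$ has mean $\theta_j$, starting from $w_1=\theta_1$. The only solution under $\mu_j$ is then $(-1)^{j+1}$. Choose $k_j$ so that $X_{k_j}$ is within $1/2$ of this point with $\mu_j$-probability at least $1-2^{-j}$. Then define $w_{j+1}$ by
$$\alpha_jw_{j+1}=\theta_{j+1}-(1-\alpha_j)\theta_j .$$
Since $\alpha_j|w_{j+1}|\le2^{1-j}$, the first absolute moments of the $\mu_j$ are bounded, and
$$\sum_j\int(1+|w|)\,d|\mu_{j+1}-\mu_j|<\infty .$$
So $\mu$ is integrable with mean zero. By (11), under $\mu$ the point $X_{k_j}$ is within $1/2$ of $(-1)^{j+1}$ with probability tending to one. Hence $X_k$ does not converge in probability. □

*Proof of item 3* Put $\gamma=12\varepsilon\le1$ and write $x=(s,t)\in\mathbb R^{m-1}\times\mathbb R$. Let $\sigma$ range over the vectors of $(0,1/m]^{m-1}$ whose coordinates are multiples of $2\sqrt\gamma$. There are $J=\lfloor1/(2m\sqrt\gamma)\rfloor^{m-1}$ of them. Define
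$$F_m(x)=\|s\|^2+\max\big(\gamma e^{-t},\ \gamma-\|s-\sigma\|^2\big),\qquad F_i=F_m-2s_i\quad(i<m).\tag{12}$$
The function $F_m$ is the maximum of a smooth convex function and an affine function. The subgradient bounds on bounded sets are uniform in $\sigma$ and $\gamma$. For the positive weight $\lambda=(\sigma,1-\sum_i\sigma_i)$ we have $F_\lambda\ge\gamma-\|\sigma\|^2$, with equality at $(\sigma,0)$. This is a proper Pareto point in $B(0,1)$.

The cylinders $U_\sigma=\{\|s-\sigma\|^2<\gamma\}$ are disjoint. Near any point outside $U_\sigma$, the maximum in (12) equals $\gamma e^{-t}$. If $x\in B(0,2)\setminus U_\sigma$, increasing $t$ by one shows that
$$G(x)\ge\gamma e^{-2}(1-e^{-1})>\varepsilon .$$
A successful output must therefore lie in $U_\sigma$.

Consider a method limited to $T$ evaluations, and fix its seed. Run it on the problem in which the maximum in (12) is replaced by $\gamma e^{-t}$. Its queries and its output meet at most $T+1$ cylinders. For every other $\sigma$, it behaves identically on (12) and fails. Averaging over the seed and over $\sigma$ gives $(T+1)/J\ge1/2$. □

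**Remark 4** Problem (12) also shows why fixed weights and monotone descent are insufficient under A1. A subgradient with zero $t$-component must come from the affine piece alone. Hence only the weight $(\sigma,1-\sum_i\sigma_i)$ has a minimizer, and $\mathcal P_w\subset U_\sigma$. If $\|\sigma\|>2\sqrt\gamma$, then $F_m>\gamma=F_m(0)$ on $\mathcal P_w$. No sequence that starts at $0$ and never increases the objectives can then converge to a weak Pareto point.

## 5 Conclusion

For convex stochastic multiobjective problems, the existence of a weak Pareto point and subgradient moments of order $p>1$, bounded on bounded sets, suffice for almost sure and mean square convergence. For almost every initial point, the limit is its projection onto the weak Pareto set. A Pareto optimal limit is obtained under H5, or by the variant $\kappa=1$ when a proper Pareto point exists. Under H1–H4 alone, no sampling method can guarantee one. The runs of a stage can be executed in parallel, but their number grows exponentially with $m$. For $p=2$, the upper and lower bounds on the number of evaluations still differ by the cost $\varepsilon^{-2}$ of a single run, up to logarithms.
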